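# Data-informativity without persistent excitation: exact conditions and error bounds for a single module in a dynamic network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local direct method estimates one module of a linear dynamic network as part of a, possibly MIMO, predictor model. Its data-informativity conditions are stated in terms of power spectra, so they discard all excitation of zero average power and do not address finite data. In this paper both restrictions are removed. The setting is a stable network with strictly proper modules, independent noise with bounded fourth moments, and a compact, uniformly stable, finite-order model set that contains a valid predictor model. For every deterministic excitation and every data length, the mean-square error of the target module is bounded by a constant divided by an explicit informativity index. For Gaussian noise, a two-point lower bound of the same order holds for all estimators whose prior knowledge is the structure of the predictor model. A finite-energy condition is shown to be necessary and sufficient for mean-square consistency at all model orders. For excitation that satisfies a richness condition, and sufficiently high orders, the index is determined up to constants by a max–min of the energies of the external signals. In generic networks without confounded inputs, this max–min follows from vertex disjoint paths in the network graph.

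## 1. Introduction

In a large interconnected system, a model is often needed for only one subsystem, or module. A prediction error framework for this problem was introduced in [2]. The local direct method [3] extends it to correlated disturbances, by embedding the target module in a predictor model with several inputs and outputs. The experiment then has to be informative enough to separate the target from the other terms in that model.

Path-based conditions for informativity of the full predictor model are given in [4]. Necessary and sufficient conditions for a MISO model are studied in [5], and sufficient conditions for more general network configurations in [6]. The work closest to this paper is that of Van den Hof et al. [1]. Their Theorem 8 concerns the target module alone, and asks for a positive definite spectrum of only a projected subset of the predictor signals. The associated path condition is close to the identifiability conditions of [7–9]. All these informativity results are set in the quasi-stationary framework of [17]. There a signal counts only through its average power, and a fading signal or a sparse pulse train counts as no signal at all.

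Regression theory suggests that energy, rather than power, is the relevant quantity. Wu [11] showed that divergence of the summed squared differences of regression functions is necessary for consistent estimation, and sufficient under additional conditions. For stochastic regressors, Lai and Wei [12] require the smallest eigenvalue of the design matrix to dominate the logarithm of the largest; see [13] for nonlinear models. Diminishing and incomplete excitation are studied in [14,15]. A rate-optimal finite-sample bound for the prediction error method is given in [16]. It requires a positive definite information matrix, an identifiability condition and a burn-in time. These results do not settle the single module problem, which combines feedback, a nonlinear parametrization, and other modules that need not be identifiable.

The question addressed here is which experiments determine the target module, and how accurately. Under the assumptions of Section 3 we obtain:

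- an error bound for every excitation and data length, without logarithmic factors or burn-in (Theorem 2), and for Gaussian noise a lower bound of the same order within the predictor structure (Theorem 3);
- a necessary and sufficient condition for mean-square consistency at all model orders, which needs neither quasi-stationarity nor independently parametrized rows or columns (Theorem 4);
- for rich excitation and high enough orders, an expression of these bounds in the energies of the external signals (Theorem 7), which is path-based for generic networks without confounded inputs (Corollary 9).

After an example and the modeling setup, Section 4 gives a finite-sample bound for the full predictor model. The single module results follow in Section 5 and their path-based form in Section 6. Sections 7 and 8 contain a discussion and examples. The longer proofs are in the Appendix.

## 2. A motivating example

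Consider a stable network with generic, stable, strictly proper modules:

$$
\begin{aligned}
w_1&=G_{14}w_4+G_{15}w_5+u_1, & w_2&=G_{21}w_1+G_{25}w_5+u_2,\\
w_3&=G_{32}w_2+u_3, & w_5&=u_5,\\
w_4&=G_{41}w_1+G_{42}w_2+G_{43}w_3+H_4e .
\end{aligned}
$$

The noise filter $H_4$ is monic, stable and stably invertible. The target is $G_{41}$ and the predictor model is $(w_1,w_2,w_3)\to w_4$. The excitations have independent random signs and amplitudes

$$|u_1(t)|=t^{-1/4},\qquad |u_2(t)|=t^{-1/2},\qquad |u_3(t)|=1,\qquad |u_5(t)|=t^{-1/8}.$$

Only $u_3$ and $e$ have nonzero power, and at high model orders the asymptotic cost function does not determine $G_{41}$. Nevertheless, the direct method estimates $G_{41}$ from $N$ samples with mean-square error $O(N^{-1/2})$. If $u_1$ is switched off, the error is $O(1/\log N)$. If $u_2$ is switched off as well, no choice of $u_3$ and $u_5$ gives consistency at all orders. These claims are verified in Section 8.2.

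## 3. The modeling setup

We consider the network

$$w(t)=G^0(q)w(t)+H^0(q)e(t)+u(t),\qquad t\in\mathbb Z. \tag{1}$$

All transfer functions are rational and proper. The matrix $G^0$ is hollow and strictly proper, $H^0$ need not be square, and $\Pi:=(I-G^0)^{-1}[H^0\ \ I]$ is stable. The vectors $e(t)$ are independent, with zero mean and identity covariance, and $\sup_t\mathbb E|e(t)|^{2p}<\infty$ for some $p\ge2$.

The excitation $u$ is an arbitrary deterministic sequence with $u(t)=0$ for $t\le0$. It may be unbounded, and its components may be zero or mutually dependent. Random excitation that is independent of $e$ is covered by conditioning on it.

Polynomials are polynomials in $q^{-1}$. For a filter, $\|F\|$ is the $\mathcal H_2$ norm and $\|F\|_\infty$ the $\mathcal H_\infty$ norm. For signals, $\langle f,g\rangle_N=\sum_{t=1}^Nf(t)^Tg(t)$ and $\|f\|_N^2=\langle f,f\rangle_N$.

The target module is $G^0_{ji}$. Following [1,3], we select inputs $w_{\mathcal D}$ and outputs $w_{\mathcal Y}$, with $i\in\mathcal D$ and $j\in\mathcal Y$, that satisfy

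$$w_{\mathcal Y}=\bar G^0w_{\mathcal D}+\bar H^0\xi+\bar T^0u. \tag{2}$$

**Assumption 1** (valid predictor model).

(a) $\bar G^0$, $\bar T^0$, $\bar H^0$ and $(\bar H^0)^{-1}$ are stable, $\bar G^0$ is strictly proper, and $\bar H^0$ is monic.

(b) $\xi=S(q)e$ with $S$ stable. The process $\xi$ is white with covariance $\Lambda\succ0$, and $\xi(t)$ is uncorrelated with $w_{\mathcal D\cup\mathcal Y}(s)$ for $s<t$.

(c) $\bar G^0_{ji}=G^0_{ji}$.

These properties are the aim of the node selection in [3]. Here they are hypotheses. We write $M^0=[\bar G^0\ \bar H^0\ \bar T^0]$ and

$$\kappa:=\begin{bmatrix}w_{\mathcal D}\\ \xi\\ u\end{bmatrix}=K_e(q)e+K_u(q)u .$$

Let $\mathcal C$ be the set of columns of $M^0$ that are parametrized in row $j$. It contains the column of $w_i$, and excludes structural zeros and known terms.

**Definition 1.** A *model set of order $n\ge1$ with structure $\mathcal C$* is a family $M(\theta)=[\bar G(\theta)\ \bar H(\theta)\ \bar T(\theta)]$, with $\theta$ in a compact set $\Theta$ and impulse response coefficients continuous in $\theta$, such that:

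(a) $\bar G(\theta)$ is strictly proper, $\bar H(\theta)$ is monic, and $M(\theta^0)=M^0$ for some $\theta^0\in\Theta$.

(b) $\Delta_\theta:=M(\theta)-M^0=P_\theta/a_\theta$, where $P_\theta$ is a polynomial matrix and $a_\theta$ a scalar polynomial with constant term 1, both of degree at most $n$.

(c) There are $\gamma$ and $\rho<1$ such that $\|P_\theta\|,\|a_\theta\|\le\gamma$, and the $k$-th impulse response coefficients of $1/a_\theta$ and $\bar H(\theta)^{-1}$ have norm at most $\gamma\rho^k$.

(d) Row $j$ of $\Delta_\theta$ vanishes outside $\mathcal C$.

Box–Jenkins, ARMAX and state-space structures satisfy (b) and (c), for some $n$, on compact sets of stable models with stably invertible noise models. Parameters may be shared between entries, and the model set may be overparametrized.

The prediction error is

$$\varepsilon(t,\theta)=\bar H(\theta)^{-1}\big[w_{\mathcal Y}-\bar G(\theta)w_{\mathcal D}-\bar T(\theta)u\big](t), \tag{3}$$

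computed with the unavailable data before $t=1$ set to zero. For a fixed $Q\succ0$, let $\hat\theta_N$ be any measurable minimizer over $\Theta$ of

$$V_N(\theta)=\sum_{t=1}^N\varepsilon(t,\theta)^TQ\,\varepsilon(t,\theta).$$

The target estimate is $\hat G_N=\bar G_{ji}(\hat\theta_N)$.

The assumptions of this section hold throughout. Positive constants $c,C$ may depend on the network, the predictor model, the noise moments, $Q$ and the model set. They do not depend on $N$ and, unless stated, not on $u$.

## 4. A finite-sample bound for the full predictor model

The asymptotic cost function sees a model error $\Delta$ through the power of $\Delta\kappa$. We use its expected energy instead:

$$J_N(\Delta):=\sum_{t=1}^N\mathbb E|\Delta(q)\kappa(t)|^2=N\|\Delta K_e\|^2+\|\Delta K_uu\|_N^2 . \tag{4}$$

This quantity is nondecreasing in $N$. It stays bounded if and only if $\Delta K_e=0$ and $\Delta K_uu\in\ell^2$. For every stable $F$, (4) gives

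$$J_N(F\Delta)\le\|F\|_\infty^2J_N(\Delta). \tag{5}$$

**Proposition 1.** *For every model set as in Definition 1 there is a constant $C$ such that, for all $N\ge1$ and all $u$,*

$$\mathbb E\big[J_N(\Delta_{\hat\theta_N})^{p/2}\big]\le C .$$

**Proof.** See Appendix A. □

The estimated model therefore stays at a bounded energy distance from the true one, however strong or weak the excitation is. The proof clears the denominator $a_\theta$ and expands $\bar H(\theta)^{-1}/a_\theta$ in its impulse response. This turns the nonlinear problem into a geometrically weighted sum of linear problems of one fixed dimension.

## 5. Single module data-informativity conditions

### 5.1 Error bounds for the target module

A polynomial row $P$ acting on $\kappa$ is called *admissible* if its entries for $w_{\mathcal D}$ and $\xi$ have no constant term. Its entry for $w_i$ is denoted by $P_i$.

**Definition 2.** The *informativity index* of order $n$ is

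$$\mathcal I_N^n:=\min\big\{J_N(P)+\|P\|^2\big\}, \tag{6}$$

where the minimum is over admissible rows of degree at most $n$ that are supported on $\mathcal C$ and have $\|P_i\|=1$.

The first term measures how visible a unit change of the target remains after compensation by the other parametrized terms. The second term accounts for the fact that this compensation is bounded in a compact model set. The index is at least 1, nondecreasing in $N$ and nonincreasing in $n$.

It can be computed by linear algebra. If $\Gamma$ is the expected Gram matrix of the lagged signals on which $P$ acts, then $1/\mathcal I_N^n$ is the largest eigenvalue of the $w_i$-block of $(I+\Gamma)^{-1}$.

**Theorem 2.** *Consider the network (1) under Assumption 1, and a model set of order $n$ with structure $\mathcal C$. There is a constant $C$ such that, for all $N\ge1$ and all $u$,*

$$\Big(\mathbb E\|\hat G_N-G^0_{ji}\|_\infty^p\Big)^{2/p}\le\frac{C}{\mathcal I_N^n}. \tag{7}$$

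**Proof.** Let $P$ be row $j$ of $P_{\hat\theta_N}$. It is admissible, supported on $\mathcal C$, and of degree at most $n$. By homogeneity of (6), and by (5),

$$\|P_i\|^2\,\mathcal I_N^n\le J_N(P)+\|P\|^2\le C\big(J_N(\Delta_{\hat\theta_N})+1\big).$$

Moreover $\|\hat G_N-G_{ji}^0\|_\infty=\|P_i/a_{\hat\theta_N}\|_\infty\le C\|P_i\|$. Now apply Proposition 1. □

In particular the mean-square error is at most $C/\mathcal I_N^n$. If $\sum_N(\mathcal I_N^n)^{-p/2}<\infty$, summing the $p$-th moments shows that $\hat G_N$ also converges with probability 1.

For a lower bound we need a system whose true predictor model is $M(\theta)$. Let $e$ be Gaussian and put $z=w_{\mathcal D\cup\mathcal Y}$. Regression on $\xi$ gives $z=L(q)\xi+z^\perp$, with $z^\perp$ independent of $\xi$. The *comparison system* $\mathcal S_\theta$ is

$$z=L(q)(\xi+d_\theta)+z^\perp,\qquad d_\theta(t):=\varepsilon(t,\theta^0)-\varepsilon(t,\theta), \tag{8}$$

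where $d_\theta$ is computed from the data of $\mathcal S_\theta$ itself and vanishes for $t\le0$. Appendix B shows that its predictor model is $M(\theta)$, so its target is $\bar G_{ji}(\theta)$.

Let $\mathcal M_n$ consist of all models obtained by adding to row $j$ of $M^0$ an admissible row $P$ of degree at most $n$, supported on $\mathcal C$, with $\|P\|\le\delta$. For sufficiently small $\delta>0$ this is a model set of order $n$.

**Theorem 3.** *Let $e$ be Gaussian, $n\ge1$, and $\delta$ sufficiently small. There is $c>0$ with the following property. For every $N$ and $u$, there is a model $\theta$ in $\mathcal M_n$, with $\mathcal S_\theta$ stable, such that every estimator based on the first $N$ samples of $(z,u)$ has mean-square $\mathcal H_2$ target error at least $c/\mathcal I_N^n$ under the true system or under $\mathcal S_\theta$.*

**Proof.** See Appendix B. □

**Remark 1.** Suppose that (2) consists of the rows $\mathcal Y$ of (1), and that the noise sources of these rows enter no other node. Then $\mathcal S_\theta$ is the original network with these rows replaced by $M(\theta)$, up to initial conditions. If nodes have been immersed, $\mathcal S_\theta$ keeps the predictor structure but need not have the original topology. In that case Theorem 3 concerns estimators whose prior knowledge is the predictor structure.

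### 5.2 A necessary and sufficient condition for consistency

**Theorem 4.** *Consider the network (1) under Assumption 1, with a fixed excitation $u$. The following statements are equivalent.*

*(i) For every model set with structure $\mathcal C$, of any order, and every choice of minimizers, $\mathbb E\|\hat G_N-G_{ji}^0\|_\infty^2\to0$.*

*(ii) Every polynomial row $P$ supported on $\mathcal C$ satisfies*

$$PK_e=0\ \text{ and }\ PK_uu\in\ell^2\quad\Longrightarrow\quad P_i=0. \tag{9}$$

*(iii) $\mathcal I_N^n\to\infty$ as $N\to\infty$, for every $n$.*

**Proof.** See Appendix C. □

Condition (9) says that no polynomial combination of the parametrized predictor signals that involves $w_i$ has finite expected energy. No rate of divergence is required, and the noise need not be Gaussian.

In one particular model set, low orders or shared parameters may exclude the combinations that violate (9). The corresponding condition is a network version of Wu's condition [11].

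**Proposition 5.** *Fix a model set and an excitation $u$.*

*(a) If every $\theta\in\Theta$ with $\sup_NJ_N(\Delta_\theta)<\infty$ has $\bar G_{ji}(\theta)=G^0_{ji}$, then $\mathbb E\|\hat G_N-G_{ji}^0\|_\infty^2\to0$.*

*(b) If some $\theta$ violates this condition and $e$ is Gaussian, then $\mathcal S_\theta$ is stable, and no estimator of the target is consistent in probability under both the true system and $\mathcal S_\theta$.*

**Proof.** See Appendix D. □

## 6. Path-based interpretation

We now express the index in terms of the individual external signals, that is, the components $x$ of $(e,u)$. Their energies are

$$\mathcal E_{e_k}(N):=N,\qquad \mathcal E_{u_k}(N):=\|u_k\|_N^2 .$$

Let $K_x$ be the column of $[K_e\ K_u]$ that belongs to $x$, restricted to the rows in $\mathcal C$. Let $\mathbf 1_i$ be the unit vector at the position of $w_i$.

**Definition 3.** A set $\mathcal A$ of external signals is *resolving* if $\mathbf 1_i$ lies in the span of $\{K_x:x\in\mathcal A\}$ over the rational functions. The *bottleneck energy* is

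$$\mathcal E^*(N):=\max_{\mathcal A\text{ resolving}}\ \min_{x\in\mathcal A}\mathcal E_x(N), \tag{10}$$

with $\mathcal E^*=0$ if no set is resolving.

Energies alone cannot guarantee accuracy, since a signal may be narrow-band or a copy of another one. The next property excludes this without requiring persistence.

**Definition 4.** The excitation $u$ is *rich* if for every $n$ there is $c_n>0$ such that

$$\|\pi u\|_N^2+\|\pi\|^2\ge c_n\sum_k\mathcal E_{u_k}(N)\|\pi_k\|^2$$

for all $N$ and all polynomial rows $\pi$ of degree at most $n$.

**Proposition 6.** *Let $u_k(t)=\sigma_k(t)s_k(t)$ for $t\ge1$, with bounded deterministic envelopes $\sigma_k$ and independent symmetric signs $s_k(t)\in\{-1,1\}$. Then $u$ is rich with probability 1.*

**Proof.** See Appendix E. □

The envelopes may be constant, fading, sparse or zero, and may differ between nodes.

**Theorem 7.** *Consider the network (1) under Assumption 1.*

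*(a) There are $n_0$ and $C$ such that $\mathcal I_N^n\le C(1+\mathcal E^*(N))$ for all $n\ge n_0$, all $N$ and all $u$.*

*(b) If $u$ is rich, then for every $n$ there is $c>0$ such that $\mathcal I_N^n\ge c(1+\mathcal E^*(N))$ for all $N$. The constant depends on $u$ only through the constants in Definition 4.*

**Proof.** See Appendix F. □

This theorem needs no genericity and allows confounded inputs. To translate it to the graph, let $\mathcal N$ be the input nodes whose columns are in $\mathcal C$. Let $\xi^{[j]}=S^{[j]}e$ be the components of $\xi$ whose columns are in $\mathcal C$. The set $\mathcal X$ of *available* signals consists of

- the $u_k$ whose column is not in $\mathcal C$, and
- the $e_k$ for which column $S^{[j]}_k$ is zero.

Write $b(\mathcal A\to\mathcal B)$ for the maximum number of vertex disjoint paths from $\mathcal A$ to $\mathcal B$ in the graph of (1). Define $\mathcal E^{\rm path}(N)$ as in (10), with the maximum taken over the sets $\mathcal A\subseteq\mathcal X$ that satisfy

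$$b(\mathcal A\to\mathcal N)=b(\mathcal A\to\mathcal N\setminus\{i\})+1. \tag{11}$$

Conditions of this form are known from identifiability analysis [8,9]. We use two further hypotheses.

**(G)** $\operatorname{rank}\Pi_{\mathcal B\mathcal A}=b(\mathcal A\to\mathcal B)$ for all $\mathcal A\subseteq\mathcal X$ and $\mathcal B\subseteq\mathcal N$.

**(NC)** There is a rational matrix $F$ with $\Pi_{\mathcal N,e_k}=FS_k^{[j]}$ for all $e_k\notin\mathcal X$.

Hypothesis (G) holds for generic values of the nonzero entries of $G^0$ and $H^0$ [8,10]. See [9] for networks with known modules.

Hypothesis (NC) is what we mean by the absence of confounded inputs: the noise that is not available reaches $w_{\mathcal N}$ only through $\xi^{[j]}$. It holds for the predictor models of [3] if row $j$ of the noise model is fully parametrized and there is no confounding variable between $w_{\mathcal D\setminus\mathcal Y}$ and $w_{\mathcal Y}$. Indeed, after immersion these noise sources enter only the equations of $w_{\mathcal Y}$, and the disturbance in those equations is an invertible rational transformation of $\xi$.

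**Proposition 8.** *Under (G), a set $\mathcal A\subseteq\mathcal X$ is resolving if and only if (11) holds, and hence $\mathcal E^*\ge\mathcal E^{\rm path}$. Under (G) and (NC), $\mathcal E^*=\mathcal E^{\rm path}$.*

**Proof.** For $x\in\mathcal X$, the column $K_x$ equals $\Pi_{\mathcal N,x}$ padded with zeros. So $\mathcal A\subseteq\mathcal X$ is resolving exactly when deleting row $i$ lowers the rank of $\Pi_{\mathcal N\mathcal A}$. By (G), this is (11).

Now let $\sum_{x\in\mathcal A}K_xg_x=\mathbf 1_i$ for an arbitrary set $\mathcal A$. The rows of the parametrized excitations force $g_{u_k}=0$ for $u_k\notin\mathcal X$. The rows of $\xi^{[j]}$ force $\sum_{e_k\in\mathcal A\setminus\mathcal X}S_k^{[j]}g_{e_k}=0$. By (NC), the joint contribution of these noise sources to the rows $\mathcal N$ vanishes too. Thus $\mathcal A\cap\mathcal X$ is resolving, and its minimum energy is at least that of $\mathcal A$. □

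**Corollary 9.** *Suppose that (G) holds.*

*(a) If $u$ is rich, then for every model set with structure $\mathcal C$ and every $N$,*

$$\mathbb E\|\hat G_N-G_{ji}^0\|_\infty^2\le\frac{C}{1+\mathcal E^{\rm path}(N)},$$

*where $C$ also depends on the constants in Definition 4.*

*(b) If (NC) holds, $e$ is Gaussian and $n\ge n_0$, then Theorem 3 holds with the lower bound $c/(1+\mathcal E^{\rm path}(N))$, for every $u$.*

*(c) If $u$ is rich and (NC) holds, then the statements of Theorem 4 hold if and only if the available signals of infinite energy satisfy (11).*

**Proof.** Combine Theorems 2, 3, 4 and 7 with Proposition 8. For (c), note that a superset of a resolving set is resolving. □

To compute $\mathcal E^{\rm path}(N)$, add the available signals in order of decreasing energy until (11) holds, and take the energy of the last one. Each step needs two maximum flow computations. Extra energy in signals above this bottleneck does not change the order of the bounds.

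## 7. Discussion

If $P$ violates (9), then $P\kappa$ has zero power. For quasi-stationary data, adding a small multiple of $q^{-1}P$ to row $j$ of $M^0$ then gives a second minimizer of the asymptotic cost function, with a different target. So every condition that makes the target unique in that cost function at all orders implies (9). This is the type of condition developed in [1,4]. Section 2 shows that (9) is strictly weaker.

**Remark 2.** In [1, Theorem 8] the node signals are projected orthogonally to a set $\chi$ of external signals, but $\xi^{[j]}$ is not. This needs care when $\xi^{[j]}$ is only partly correlated with $\chi$. Take target $G_{21}$ in

$$w_1=G_{12}w_2,\qquad w_2=G_{21}w_1+G_{23}w_3+e_2+q^{-1}e_1,\qquad w_3=e_1+e_3 .$$

The predictor model $(w_1,w_3)\to w_2$ has $\bar G_{23}=G_{23}+\frac12q^{-1}$ and $\xi=e_2+\frac12q^{-1}(e_1-e_3)$. With the empty disconnecting set, $\chi=(e_1,e_3)$, and $(w_1^{\perp\chi},\xi)$ has a positive definite spectrum at almost all frequencies. Yet

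$$(1-G_{12}G_{21})w_1=G_{12}(\bar G_{23}w_3+\xi),$$

so at high orders the target is not unique if the noise model is parametrized. Condition (9) detects this.

The logarithmic factor of [12] belongs to a setting with general feedback. It is absent here because the feedback is linear and time-invariant, and $u$ does not depend on the noise. Excitation that is adapted to the data is not covered. The results concern global minimizers of $V_N$. The constants are not optimized, whereas [16] obtains, under its stronger assumptions, a leading constant proportional to the parameter dimension and the noise variance.

## 8. Examples

### 8.1 Two-node example

Consider the stable loop from [1],

$$w_1=G_{12}w_2+v_1+u_1,\qquad w_2=G_{21}w_1+v_2+u_2,$$

with stable modules, correlated disturbances $v=\bar H^0\xi$ as in Assumption 1, and target $G_{21}$. Use the predictor model $(w_1,w_2)\to(w_1,w_2)$ with $\mathcal C=\{w_1,\xi_1,\xi_2\}$.

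The noise part of $w_1$ is a rational filter of $\xi$. After clearing denominators it can be cancelled by the $\xi$-entries of $P$. What remains of $w_1$ is $(u_1+G_{12}u_2)/(1-G_{12}G_{21})$. By Theorem 4, the estimate is consistent at all orders if and only if no nonzero polynomial filter maps $u_1+G_{12}u_2$ into $\ell^2$.

Let $u_2=0$. Unit pulses in $u_1$ at the times $2^m$ satisfy this condition. The signal $u_1(t)=t^{-1/2}\cos\omega t$ does not, although its energy is infinite, because $1-2\cos\omega\,q^{-1}+q^{-2}$ maps it to a sequence of order $t^{-3/2}$. So richness cannot be dropped from Theorem 7(b).

### 8.2 Five-node example

In the network of Section 2, parametrize $G_{41}$, $G_{42}$, $G_{43}$ and $H_4$. Then $\mathcal N=\{1,2,3\}$, all excitations are available, and (NC) holds because $\xi=e$.

Any two of $u_1,u_2,u_5$ have two vertex disjoint paths to $\mathcal N$, while all their paths to $\{w_2,w_3\}$ meet $w_2$. They therefore satisfy (11). One of them together with $u_3$ has two vertex disjoint paths to $\{w_2,w_3\}$, and so fails (11). Consequently

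$$\mathcal E^*(N)=\text{the second largest of }\ \mathcal E_{u_1}(N),\ \mathcal E_{u_2}(N),\ \mathcal E_{u_5}(N).$$

These energies are of order $N^{1/2}$, $\log N$ and $N^{3/4}$, respectively. Proposition 6 and Corollary 9(a) give the two rates in Section 2, for almost every sign sequence. For Gaussian noise and high orders, Corollary 9(b) gives lower bounds of the same order. By Remark 1, these involve only networks with the same topology.

If $u_1=u_2=0$, then $\mathcal E^*=0$, and Theorems 4 and 7(a) exclude consistency at all orders. Finally, $\{e,u_3\}$ is not resolving, which explains why the asymptotic cost function does not determine $G_{41}$.

## 9. Conclusions

For valid predictor models and compact, uniformly stable model sets of finite order, single module data-informativity is governed by signal energy. One index bounds the error of the direct method for every deterministic experiment and data length. For Gaussian noise it also gives a lower bound of the same order within the predictor structure. Its divergence at all orders is necessary and sufficient for mean-square consistency in all such model sets. For rich excitation and high enough orders, the index is set by the weakest signal in the best resolving set. In generic networks without confounded inputs, that signal can be found from the graph.

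## Appendix A. Proof of Proposition 1

The following lemma is a form of Whittle's inequality [18].

**Lemma 10.** *Let $X=x+Ae$ and $Y=y+Be$ be random vectors of equal finite length. Here $x,y$ are deterministic, and $A,B$ are bounded operators on $\ell^2(\mathbb Z)$ applied to the noise sequence. Then*

$$\|X^TY-\mathbb EX^TY\|_{L^p}\le C\big(\|B\|_{\rm op}(\mathbb E|X|^2)^{1/2}+\|A\|_{\rm op}|y|\big),$$

*where $C$ depends only on $p$ and on the dimension and moments of $e(t)$.*

**Proof.** For martingale differences $m_t$, the inequalities of Burkholder [19] and Minkowski give $\|\sum m_t\|_{L^p}^2\le C\sum\|m_t\|_{L^p}^2$. So the linear terms $x^TBe$ and $y^TAe$ have $L^p$ norms at most $C\|B\|_{\rm op}|x|$ and $C\|A\|_{\rm op}|y|$.

With $D=A^TB$, the centred quadratic term is the sum of the martingale differences

$$e(t)^TD_{tt}e(t)-\operatorname{tr}D_{tt}+e(t)^T\sum_{s<t}(D_{ts}+D_{st}^T)e(s).$$

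Apply the same inequality to the inner sum, which is independent of $e(t)$, and then to the outer sum. This gives the Frobenius norm bound $C\|D\|_F\le C\|A\|_F\|B\|_{\rm op}$. Infinite sums follow by taking limits. Finally, $\mathbb E|X|^2=|x|^2+\|A\|_F^2$. □

Below, $\rho<1$ is enlarged where necessary.

*Step 1: initial conditions.* Put $\varepsilon^0=\varepsilon(\cdot,\theta^0)$. Let $\tilde\kappa=(w_{\mathcal D},\varepsilon^0,u)$ for $t\ge1$ and $\tilde\kappa=0$ for $t\le0$. From (3),

$$d_\theta=\varepsilon^0-\varepsilon(\cdot,\theta)=\bar H(\theta)^{-1}\Delta_\theta\tilde\kappa. \tag{A.1}$$

For $t\ge1$, the transient $\tau=\varepsilon^0-\xi$ is the response of a fixed stable filter to $w(s)$, $s\le0$. So $\tilde\kappa-\kappa$ depends only on $e(s)$, $s\le0$, and not on $u$. For $t\ge1$ define

$$\zeta(t)=\sum_{l=0}^n|\tilde\kappa(t-l)-\kappa(t-l)|.$$

Then $|\tau(t)|\le\zeta(t)$ and $\|\zeta(t)\|_{L^{2p}}\le C\rho^t$. By Hölder's inequality,

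$$Z:=\sum_{t\ge1}\Big(\zeta(t)^2+|\xi(t)|\sum_{k=0}^{t-1}\rho^k\zeta(t-k)\Big)$$

satisfies $\|Z\|_{L^p}\le C$.

*Step 2: bounds that are uniform over polynomial rows.* Let $\varphi(t)$ collect $w_{\mathcal D}$ and $\xi$ at lags $1,\dots,n$, and $u$ at lags $0,\dots,n$. An admissible row of degree at most $n$, with coefficient vector $v$, maps $\kappa$ to $v^T\varphi$. Put

$$\hat\Gamma=\sum_{t=1}^N\varphi(t)\varphi(t)^T,\qquad\Gamma=\mathbb E\hat\Gamma .$$

Let $v_r$ be orthonormal eigenvectors of $\Gamma$, with eigenvalues $\lambda_r$. Define

$$U=\sum_{r,s}\frac{|v_r^T(\hat\Gamma-\Gamma)v_s|}{\sqrt{\lambda_r}+\sqrt{\lambda_s}},\qquad W_k=\sum_r\frac{\big|\sum_{t=k+1}^N\xi(t)\,v_r^T\varphi(t-k)\big|}{\sqrt{\lambda_r}} .$$

A term with zero denominator has zero numerator almost surely, and is omitted.

The operators from $e$ to $v_r^T\varphi$ and to $\xi$ have norms bounded independently of $N$ and $u$. Also $\mathbb E\|v_r^T\varphi\|_N^2=\lambda_r$, so the mean of this signal has norm at most $\sqrt{\lambda_r}$. Lemma 10 therefore gives $\|U\|_{L^p}\le C$.

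For $W_k$, take $X$ to be the delayed signal $v_r^T\varphi$ and $Y$ a component of $\xi$. Then $y=0$, and $\mathbb EX^TY=0$ by Assumption 1(b). So $\|W_k\|_{L^p}\le C$ uniformly in $k\ge0$, and $W:=\sum_k\rho^kW_k$ has $\|W\|_{L^p}\le C$.

If $v=\sum_r\alpha_rv_r$, then $|\alpha_r|\le|v|$ and $|\alpha_r|\sqrt{\lambda_r}\le(v^T\Gamma v)^{1/2}$. Hence, almost surely and simultaneously for all $v$,

$$|v^T(\hat\Gamma-\Gamma)v|\le2U|v|(v^T\Gamma v)^{1/2}, \tag{A.2}$$

$$\Big|\sum_{t=k+1}^N\xi(t)\,v^T\varphi(t-k)\Big|\le W_k(v^T\Gamma v)^{1/2}. \tag{A.3}$$

*Step 3: the estimate.* Write $P,a,\bar H,d$ for the quantities at $\hat\theta_N$, and put $J=J_N(P)$. Then $J$ is the sum of $v^T\Gamma v$ over the rows of $P$. Let $f=P\kappa$ for $t\ge1$ and $f=0$ for $t\le0$. Let $h=P\tilde\kappa$, so that $|h(t)-f(t)|\le\gamma\zeta(t)$.

By (A.1), $d=Fh$ with $F=\bar H^{-1}/a$. Definition 1 gives $|F_k|\le C\rho^k$ for the impulse response of $F$, and $\|F^{-1}\|_\infty\le C$.

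The inequality $V_N(\hat\theta_N)\le V_N(\theta^0)$ reads $\langle d,Qd\rangle_N\le2\langle\xi+\tau,Qd\rangle_N$. It follows that

$$\|d\|_N^2\le C\big(|\langle\xi,Qd\rangle_N|+Z\big).$$

Substitute $d=\sum_kF_kq^{-k}f+F(h-f)$, and apply (A.3) to each row of $P$. This gives

$$\|d\|_N^2\le C(W\sqrt J+Z).$$

On the other hand, (A.2) and $h=F^{-1}d$ give

$$J-2\gamma U\sqrt J\le\|f\|_N^2\le2\|h\|_N^2+2\gamma^2Z\le C(\|d\|_N^2+Z).$$

Therefore $J\le C(U+W)\sqrt J+CZ$, and so $J\le C\big((U+W)^2+Z\big)$. The right-hand side is bounded in $L^{p/2}$. By (5), $J_N(\Delta_{\hat\theta_N})\le CJ$. □

## Appendix B. Proof of Theorem 3

*The comparison system.* Define $L(q)=\sum_k\mathbb E[z(t)\xi(t-k)^T]\Lambda^{-1}q^{-k}$. Its coefficients decay exponentially, and vanish for $k<0$ by Assumption 1(b). So $L$ is causal and stable. The process $z^\perp=z-L\xi$ is uncorrelated with the whole process $\xi$, and hence independent of it.

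Correlating (2) with $\xi$ gives $L_{\mathcal Y}=\bar G^0L_{\mathcal D}+\bar H^0$. Thus $z=L\eta+z^\perp$ satisfies (2) with $\eta$ in place of $\xi$.

In (8) we have $\eta=\xi+d_\theta$. This recursion is well defined, because $d_\theta(t)$ depends only on $u$ and $z(1),\dots,z(t-1)$. The signals before $t=1$ are unchanged, so $\varepsilon(\cdot,\theta^0)=\eta+\tau$ and $\varepsilon(\cdot,\theta)=\xi+\tau$. The model $\theta$ therefore has the same prediction error in $\mathcal S_\theta$ as $\theta^0$ has in the true system.

By (A.1), the loop from $\eta$ to $d_\theta$ has transfer function $\bar H(\theta)^{-1}\Delta_\theta K_\xi$, where

$$K_\xi=\begin{bmatrix}L_{\mathcal D}\\ I\\ 0\end{bmatrix}=K_eS^*\Lambda^{-1},\qquad S^*(q)=S(q^{-1})^T .$$

Hence $\mathcal S_\theta$ is stable if $\Delta_\theta K_e=0$. By the small gain theorem, it is also stable for all models in $\mathcal M_n$ if $\delta$ is small.

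*The divergence.* Given $z^\perp$ and the past of $\eta$, the law of $\eta(t)$ is Gaussian with covariance $\Lambda$. Its mean is zero in the true system and $d_\theta(t)$ in $\mathcal S_\theta$. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the first $N$ samples. The chain rule and the data processing inequality bound their Kullback–Leibler divergence by

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\tfrac12\mathbb E_0\langle d_\theta,\Lambda^{-1}d_\theta\rangle_N\le C\big(1+J_N(\Delta_\theta)\big).$$

The last step uses (A.1), (5) and the bound on $\zeta$.

For every event $A$, the Bretagnolle–Huber inequality [20, Ch. 2] states that $\mathbb P_0(A)+\mathbb P_\theta(A^c)\ge\frac12\exp(-\mathrm{KL})$. Let $\lambda=\|\bar G_{ji}(\theta)-G_{ji}^0\|$. By the triangle inequality, every estimator $\hat G$ satisfies

$$\mathbb P_0\big(\|\hat G-G_{ji}^0\|\ge\tfrac\lambda2\big)+\mathbb P_\theta\big(\|\hat G-\bar G_{ji}(\theta)\|\ge\tfrac\lambda2\big)\ge\tfrac12\exp\big(-C(1+J_N(\Delta_\theta))\big). \tag{B.1}$$

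*The second model.* Let $P$ attain the minimum in (6), and put $\lambda=\delta/\sqrt{\mathcal I_N^n}$. Then $J_N(\lambda P)+\|\lambda P\|^2=\delta^2$. Adding $\lambda P$ to row $j$ of $M^0$ thus gives a model in $\mathcal M_n$ with $J_N(\Delta_\theta)\le\delta^2$, whose target is at distance $\lambda$. By (B.1), one of the two mean-square errors is at least

$$\frac{\lambda^2}{16}\exp\big(-C(1+\delta^2)\big)=\frac{c}{\mathcal I_N^n}.\qquad\square$$

## Appendix C. Proof of Theorem 4

*(ii) implies (iii).* If (iii) fails, then by monotonicity $\mathcal I_N^n\le B$ for some $n$, some $B$ and all $N$. The minimizers in (6) are bounded, so a subsequence converges to a row $P$ with $\|P_i\|=1$. For each fixed $m$, continuity of $J_m$ and monotonicity give $J_m(P)\le B$. By (4), $P$ violates (9).

*(iii) implies (i).* This follows from Theorem 2.

*(i) implies (ii).* Let $P$ violate (9). After multiplication by $q^{-1}$ it is admissible. Let $\Delta$ have $P$ as row $j$ and zeros elsewhere. Consider the models $M^0+\lambda q^{-k}\Delta$ for $k\ge0$ and small $|\lambda|$, with noise models $\bar H_\lambda$.

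Put $h=\Delta\tilde\kappa$. Since $\Delta K_e=0$, the signal $h$ is the sum of the deterministic $\ell^2$ sequence $\Delta K_uu$ and a transient bounded by $C\zeta$. In particular, it depends only on $e(s)$, $s\le0$. By (A.1),

$$V_N(\lambda)-V_N(0)=\langle d_\lambda,Qd_\lambda\rangle_N-2\langle\varepsilon^0,Qd_\lambda\rangle_N,\qquad d_\lambda=\lambda\bar H_\lambda^{-1}q^{-k}h .$$

If $h=0$ almost surely, then a fixed $\lambda\ne0$ minimizes $V_N$ over $\Theta=\{0,\lambda\}$ for every $N$, and (i) fails. So assume that $h\neq0$ with positive probability.

For any stable $F$, the sum $\langle\varepsilon^0,Fh\rangle_N$ converges in $L^1$. The norm of its limit is at most a constant, here depending on $u$, times $\sum_l|F_l|$. For the product of $\xi$ with the deterministic part of $Fh$, this follows from whiteness of $\xi$. All other products contain a transient and are absolutely summable in $L^1$.

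Hence $V_N(\lambda)-V_N(0)$ converges in $L^1$ to some $Y(\lambda)$. The impulse response of $\bar H_\lambda^{-1}-(\bar H^0)^{-1}$ has $\ell^1$ norm $O(|\lambda|)$. Therefore, as $\lambda\to0$,

$$Y(\lambda)/\lambda\to-2X_k\ \text{ in }L^1,\qquad X_k=\langle\varepsilon^0,q^{-k}g\rangle_\infty,\qquad g=Q(\bar H^0)^{-1}h .$$

Condition on $e(s)$, $s\le0$, which fixes $g$ and $\tau$. The conditional variance of $X_k$ is $\sum_{s\ge1-k}|(S^*g)(s)|^2$. Since $SS^*=\Lambda$, this increases to $\sum_tg(t)^T\Lambda g(t)$ as $k\to\infty$. That limit is positive whenever $h\ne0$. We can thus fix $k$ with $\mathbb P(X_k\ne0)>0$.

For a small $\lambda\neq0$ of suitable sign, it follows that $\mathbb P(Y(\lambda)<0)>0$. In the model set $\Theta=\{0,\lambda\}$,

$$\liminf_{N\to\infty}\mathbb P(\hat\theta_N=\lambda)\ge\mathbb P(Y(\lambda)<0)>0 .$$

On the event $\hat\theta_N=\lambda$ the target error is $|\lambda|\,\|P_i\|_\infty>0$, so (i) fails. □

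## Appendix D. Proof of Proposition 5

(a) Continuity of the impulse response coefficients and their uniform decay make $\theta\mapsto\Delta_\theta$ continuous in $\mathcal H_\infty$. For $\epsilon>0$, the set $\Theta_\epsilon=\{\theta:\|\bar G_{ji}(\theta)-G_{ji}^0\|_\infty\ge\epsilon\}$ is therefore compact, and we may assume it is nonempty. The continuous functions $J_N(\Delta_\theta)$ increase to infinity at each of its points. By Dini's argument they do so uniformly. Proposition 1 and Markov's inequality give

$$\mathbb P(\hat\theta_N\in\Theta_\epsilon)\le C\big/\min_{\theta\in\Theta_\epsilon}J_N(\Delta_\theta)\to0 .$$

Since the errors are bounded, they converge in mean square.

(b) A violating $\theta$ has $\Delta_\theta K_e=0$, so $\mathcal S_\theta$ is stable by Appendix B. In (B.1), $\lambda>0$ is now fixed, and the right-hand side is bounded away from zero in $N$. □

## Appendix E. Proof of Proposition 6

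Fix $n$, and consider the Gram matrix of the signals $u_k(t-r)$, $0\le r\le n$, over $1\le t\le N$. Its diagonal entries for channel $k$ are at least $\mathcal E_{u_k}(N)-C$. In this proof the constants depend on the envelopes.

An off-diagonal entry $\sum_{t\le N}u_k(t-r)u_l(t-s)$ is a martingale in $N$, with variance $\nu_N\le C\min(\mathcal E_{u_k}(N),\mathcal E_{u_l}(N))$. Dividing its increments by $(1+\nu_t)^{3/4}$ gives an $L^2$-bounded martingale, which converges almost surely. By partial summation, the entry is almost surely $O((1+\nu_N)^{3/4})$.

Bound each cross product of coefficients of $\pi$ by half the sum of their squares. With almost surely finite constants $C'$ and $C''\ge1$, this gives

$$\|\pi u\|_N^2\ge\sum_k\big(\mathcal E_{u_k}-C'(1+\mathcal E_{u_k})^{3/4}\big)\|\pi_k\|^2\ge\sum_k\big(\tfrac12\mathcal E_{u_k}-C''\big)\|\pi_k\|^2 .$$

Definition 4 follows with $c_n=1/(2C'')$. A countable intersection over $n$ completes the proof. □

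## Appendix F. Proof of Theorem 7

(a) Let $\mathcal A$ be a set that is not resolving. By linear algebra, there is a rational row $P^{\mathcal A}$ supported on $\mathcal C$ with $P^{\mathcal A}K_x=0$ for all $x\in\mathcal A$ and $P_i^{\mathcal A}\ne0$. Clear denominators, multiply by $q^{-1}$ and rescale, so that it is an admissible polynomial row with $\|P_i^{\mathcal A}\|=1$. There are finitely many such sets. Let $n_0$ be the largest degree of these rows.

For given $N$ and $u$, the set $\mathcal A=\{x:\mathcal E_x(N)>\mathcal E^*(N)\}$ is not resolving, by (10). Stability of the $K_x$ and (4) give

$$J_N(P^{\mathcal A})\le C\sum_{x\notin\mathcal A}\mathcal E_x(N)\le C\mathcal E^*(N).$$

Inserting $P^{\mathcal A}$ in (6) proves (a).

(b) Choose a nonzero scalar polynomial $\beta$ such that all columns $B_x=\beta K_x$ are polynomial. Let $P$ be feasible in (6). Apply (4) and (5) to $\beta P$, and apply Definition 4 to the row $\beta PK_u$, whose degree is bounded. This yields

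$$\sum_x\mathcal E_x(N)\|PB_x\|^2\le C\big(J_N(P)+\|P\|^2\big). \tag{F.1}$$

If $\mathcal A$ is resolving, clearing denominators gives polynomials $g_x$ and $\psi\ne0$ with $\sum_{x\in\mathcal A}B_xg_x=\psi\mathbf 1_i$. So $\psi P_i=\sum_{x\in\mathcal A}PB_xg_x$. Multiplication by $\psi$ is injective on the finite-dimensional space of polynomials of degree at most $n$. Hence

$$1=\|P_i\|^2\le C\|\psi P_i\|^2\le C\sum_{x\in\mathcal A}\|PB_x\|^2 .$$

Together with (F.1), this gives $\min_{x\in\mathcal A}\mathcal E_x(N)\le C\mathcal I_N^n$. Maximize over the finitely many resolving sets, and use $\mathcal I_N^n\ge1$. □

## References

[1] P.M.J. Van den Hof, S. Shi, S.J.M. Fonken, K.R. Ramaswamy, H. Hjalmarsson and A.G. Dankers. Data-informativity conditions for structured linear systems with implications for dynamic networks. arXiv:2409.03883, 2024; final version 2026.

[2] P.M.J. Van den Hof, A. Dankers, P.S.C. Heuberger and X. Bombois. Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates. *Automatica*, 49, 2013.

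[3] K.R. Ramaswamy and P.M.J. Van den Hof. A local direct method for module identification in dynamic networks with correlated noise. *IEEE Trans. Automatic Control*, 66, 2021.

[4] P.M.J. Van den Hof, K.R. Ramaswamy and S.J.M. Fonken. Integrating data-informativity conditions in predictor models for single module identification in dynamic networks. *IFAC World Congress*, 2023.

[5] X. Bombois, K. Colin, P.M.J. Van den Hof and H. Hjalmarsson. On the informativity of direct identification experiments in dynamical networks. *Automatica*, 148, 2023.

[6] A. Hansson, J.V. Galvão da Mata and M.S. Andersen. Informativity and identifiability for identification of networks of dynamical systems. arXiv:2602.20107, 2026.

[7] H.H.M. Weerts, P.M.J. Van den Hof and A.G. Dankers. Single module identifiability in linear dynamic networks. *IEEE Conf. Decision and Control*, 2018.

[8] J.M. Hendrickx, M. Gevers and A.S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automatic Control*, 64, 2019.

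[9] S. Shi, X. Cheng and P.M.J. Van den Hof. Generic identifiability of subnetworks in a linear dynamic network: the full measurement case. *Automatica*, 137, 2022.

[10] J.W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Math. Control, Signals and Systems*, 4, 1991.

[11] C.-F. Wu. Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.*, 9, 1981.

[12] T.L. Lai and C.Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10, 1982.

[13] K. Skouras. Strong consistency in nonlinear stochastic regression models. *Ann. Statist.*, 28, 2000.

[14] H.-F. Chen and L. Guo. *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[15] S. Bittanti, P. Bolzern and M. Campi. Recursive least-squares identification algorithms with incomplete excitation: convergence analysis and application to adaptive control. *IEEE Trans. Automatic Control*, 35, 1990.

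[16] C. Stamouli, I. Ziemann and G.J. Pappas. Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937, 2024.

[17] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 2nd edition, 1999.

[18] P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.*, 5, 1960.

[19] D.L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1, 1973.

[20] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
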